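# Pseudomonotone Variational Inequalities Are Harder than Monotone Ones at Every Order of Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far methods for pseudomonotone variational inequalities can be accelerated. Suppose that the derivative of order $p-1$ of the mapping is Lipschitz continuous. We prove that, up to logarithmic factors and in dimension about $n^2$ or more, no randomized method that evaluates the mapping and its derivatives at $n$ points can guarantee a residual below $n^{-(p-1/2)}$. The optimal rate for monotone mappings is $n^{-(3p-1)/2}$, so pseudomonotonicity costs at least a factor $n^{p/2}$. The bound persists under parallel queries and has versions for every Hölder order and for strongly pseudomonotone mappings on a ball. It is sharp up to logarithms for orders at most one. For higher orders a gap to the known upper bound $n^{-p/2}$ remains.

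**Keywords** Variational inequality problem, pseudomonotone mapping, inertial method, higher-order method, oracle complexity, convergence rate

**MR(2010) Subject Classification** 47J20, 47J25, 68Q25, 90C33

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$ and let $F:H\to H$ be continuous. The variational inequality (VI) asks for $x^*\in C$ such that

$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

Its solution set is written $\mathrm{Sol}(C,F)$. When $C=H$, the quality of a point $x$ is measured by the residual $\|Fx\|$.

The extragradient method [11] and the projection and contraction method [7, 14] converge for pseudomonotone mappings as well as for monotone ones. Thong [15] combined the second method with an inertial step, meant to accelerate it, and an Armijo search. He proved weak convergence for a class of non-Lipschitz pseudomonotone mappings, and linear convergence in the strongly pseudomonotone Lipschitz case. This raises the question of whether acceleration, like convergence, survives the passage from monotone to pseudomonotone mappings.

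For monotone mappings the possible acceleration is now known. Anchoring gives the residual $O(1/n)$ after $n$ evaluations of a Lipschitz mapping [17]. When $D^{p-1}F$ is Lipschitz and derivatives are available, Chen et al. [4] obtained the rate $n^{-p}$ for a proximal residual. Zhang et al. [18] and Jiang and Yoon [8] then identified the optimal rate $n^{-(3p-1)/2}$. Here and below, rates are quoted up to logarithmic factors.

For pseudomonotone mappings of Hölder order $s$, the rate $n^{-s/2}$ is available; see Dang and Lan [5] for $s\le1$ and Lin and Jordan [12] for integer $s$. To our knowledge, the only published lower bounds for this class are those inherited from monotone problems. They leave open the possibility that sufficiently smooth pseudomonotone problems are as easy as monotone ones.

We exclude this possibility. In high dimension no method has a worst-case rate better than $n^{-\beta}$, where

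$$\beta=\max\{s/2,\ s-1/2\}.\tag{1.2}$$

For integer orders the exponents compare as follows.

| Order | Monotone, optimal | Pseudomonotone, at most (this paper) | Pseudomonotone, attained |
|---|---|---|---|
| $1$ | $1$ | $1/2$ | $1/2$ |
| $2$ | $5/2$ | $3/2$ | $1$ |
| $p$ | $(3p-1)/2$ | $(2p-1)/2$ | $p/2$ |

Thus Newton-type methods need at least about $\varepsilon^{-2/3}$ evaluations to reach residual $\varepsilon$, against $\varepsilon^{-2/5}$ in the monotone case. We obtain a similar separation under strong pseudomonotonicity.

The hard mapping is a normal field of a nested family of convex sets, a classical source of pseudomonotone mappings (cf. [9]). We borrow two devices from convex complexity theory: the staircase maximum of Nemirovski and Yudin [13], which was smoothed for higher-order oracles in [1, 6], and the random frames of [3, 16]. The main difficulty is smoothness. Many boundaries must pass through a thin layer, where their normals would ordinarily turn abruptly. The new ingredient is a dyadic hierarchy of staircases that keeps the boundaries apart while revealing only logarithmically many directions per query.

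Section 2 fixes the model. Section 3 constructs and analyzes the mapping. Section 4 derives the bounds on convergence rates, and Section 5 concludes.

## 2 Preliminaries

We work in $H=\mathbb R^d$. Norms of derivatives are operator norms of multilinear maps, and $a_+=\max\{a,0\}$.

**Definition 2.1** *A mapping $F$ is pseudomonotone on $C$ if*

$$\langle Fx,x'-x\rangle\ge0\ \Longrightarrow\ \langle Fx',x'-x\rangle\ge0,\quad\forall x,x'\in C.$$

*It is $\kappa$-strongly pseudomonotone on $C$, where $\kappa>0$, if the second $0$ can be replaced by $\kappa\|x-x'\|^2$.*

**Definition 2.2** *Let $s>0$, $p=\lceil s\rceil$ and $\nu=s-p+1$. The class $\mathcal P_s(L,R)$ consists of the $C^{p-1}$ mappings that are pseudomonotone on $\mathbb R^d$, have a zero of norm at most $R$, and satisfy*

$$\|D^{p-1}F(x)-D^{p-1}F(x')\|\le L\|x-x'\|^\nu,\quad\forall x,x'\in\mathbb R^d.$$

With $C=H$, all such mappings satisfy Conditions 1–3 of [15].

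**Definition 2.3** *An $(n,P)$-method works in $n$ rounds. In each round it chooses at most $P$ points and receives, at each of them, the value of $F$ and of all derivatives that exist there. It then outputs a point $\hat x$. All choices are measurable functions of the earlier answers and a random seed.*

This model includes inertial, anchored and tensor methods, with or without line search.

**Lemma 2.4** *Let $\Psi(X,Y)$ be a real $C^K$ function, with $Y$ scalar. Suppose that, at a zero of $\Psi$, we have $|\partial_Y\Psi|\ge1$ and all derivatives of orders $1,\dots,K$ have norm at most $B\ge2$. Then the implicit function $Y(X)$ satisfies $\|D^kY\|\le B^{\Gamma}$ there for $1\le k\le K$, where $\Gamma$ depends only on $K$.*

*Proof* Differentiate $\Psi(X,Y(X))=0$ exactly $k$ times. This expresses $\partial_Y\Psi\cdot D^kY$ as a sum of boundedly many products of a derivative of $\Psi$ with lower derivatives of $Y$. Now use induction. □

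**Lemma 2.5** ([2]) *If $e$ is uniform on the unit sphere of a $D$-dimensional subspace and $\|x\|\le r$, then $\Pr(|\langle e,x\rangle|\ge\delta)\le2\exp(-D\delta^2/(2r^2))$.*

## 3 Construction and Analysis of the Mapping

Fix $s$ and $p=\lceil s\rceil$. Let $m$ be an integer that is sufficiently large in terms of $s$, and put

$$M=2^m,\quad N=M^2,\quad q=6m,\quad T=8m+8,\quad R_0=4TM.$$

Then $2^q=N^3$ and $q>p+2$. We write $a\lesssim b$ if $a\le\Gamma m^\Gamma b$, with $\Gamma$ depending only on $s$.

We begin with two convex functions. Let

$$h(y)=\begin{cases}y-y^2/2,&0\le y\le1/4,\\[2pt] \frac7{32}+\frac{3q}{16}\big((4y)^{1/q}-1\big),&y\ge1/4,\end{cases}\qquad G(z)=\max_{\mu\ge0}\Big\{\sum_{j=0}^Nh\big(\mu(z_j)_+^q\big)-\mu\Big\},$$

and write $\Sigma_1=\sum_j(z_j)_+^q$ and $\Sigma_2=\sum_j(z_j)_+^{2q}$.

**Lemma 3.1** *The function $G$ is finite, convex and nondecreasing in each variable. It vanishes if $\Sigma_1\le1$ and tends to infinity with $\max_jz_j$. If $G(z)<1/32$, then $z_j<2$ for all $j$. If moreover $G(z)>0$, then the maximizer $\mu$ and the numbers $y_j=\mu(z_j)_+^q$ satisfy*

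$$\mu=\frac{\Sigma_1-1}{\Sigma_2}\le N,\qquad G=\frac{(\Sigma_1-1)^2}{2\Sigma_2}=\frac12\|y\|^2,\qquad\partial_jG\ge y_j.\tag{3.1}$$

*Proof* The function $h$ is $C^1$, increasing, concave and of sublinear growth, so the maximum is attained. The function $u\mapsto h(u_+^q)$ is convex: for $u>0$ its second derivative is $qu^{q-2}(q-1-(2q-1)u^q)\ge0$ while $u^q<1/4$, and it is affine afterwards. Hence $G$ is convex and nondecreasing. The inequality $h(y)\le y$ gives $G=0$ when $\Sigma_1\le1$, and the choice $\mu=1$ gives the growth.

Let $\Sigma_1>1$. Then $\mu>0$, and optimality gives

$$\mu=\sum_jy_jh'(y_j),\qquad G=\sum_j\big(h(y_j)-y_jh'(y_j)\big).$$

The function $h(y)-yh'(y)$ is nondecreasing and equals $y^2/2$ on $[0,1/4]$. Thus $G<1/32$ forces $y_j<1/4$ and $G=\|y\|^2/2$. The optimality condition becomes

$$1=\sum_j(z_j)_+^q(1-y_j)=\Sigma_1-\mu\Sigma_2.$$

This yields the formulas for $\mu$ and $G$, and also $\Sigma_1\le4/3$, so $z_j<2$. Finally, $\mu\le\sum y_j\le N$, and $\partial_jG=qy_j(1-y_j)/z_j\ge y_j$ when $z_j>0$. □

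For $\zeta\in\mathbb R^\ell$ with $\ell\le M$, define $\operatorname{smax}\zeta$ as the unique $\lambda$ such that

$$\sum_j\big(1+2\ell(\zeta_j-\lambda)\big)_+^q=1.\tag{3.2}$$

**Lemma 3.2** *The function $\operatorname{smax}$ is convex, nondecreasing and $C^{q-1}$. It commutes with adding a constant to all coordinates, and*

$$0\le\operatorname{smax}\zeta-\max_j\zeta_j<\frac1{2\ell},\qquad\|D^k\operatorname{smax}\|\lesssim\ell^{k-1}\quad(1\le k\le p+1).$$

*A coordinate with $\zeta_j\le\operatorname{smax}\zeta-1/(2\ell)$ does not contribute to* (3.2).

*Proof* The epigraph is the convex set on which the left side of (3.2) is at most $1$. The remaining assertions follow directly from (3.2), except for the smoothness and the derivative bound.

Write the terms of (3.2) as $b_j^q$ with $0\le b_j\le1$. Separating the cases $b_j\ge1/2$ and $b_j<1/2$ gives

$$1\le\sum_jb_j^{q-k}\le2^k(1+\ell2^{-q})\le2^{k+1}.$$

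Apply Lemma 2.4 in the variables $2\ell\zeta$ and $2\ell\lambda$. □

Fix three $C^\infty$ nondecreasing functions, independent of $m$:

- $\rho$ is convex, $\rho=0$ on $(-\infty,0]$, and $\rho'=1$ on $[1,\infty)$;
- $\alpha_1=0$ on $(-\infty,-4]$, and $\alpha_1=1$ on $[-3,\infty)$;
- $\alpha_2=0$ on $(-\infty,-4]$, $\alpha_2=1$ on $[4,\infty)$, and $\alpha_2'>0$ on $(-4,4)$.

Put $\theta(a)=-3+4\log_2(1+\rho(a))$. Then $\theta=-3$ on $(-\infty,0]$, and $\theta'(a)\ge1/(1+a)$ for $a\ge1$. For $a>0$ and $1\le k\le p+1$,

$$4\log_2a\le\theta(a)+3\le4\log_2(1+a),\qquad|\theta^{(k)}(a)|\lesssim(1+a)^{-k}.\tag{3.3}$$

A *block* is a set $I=\{k\ell+1,\dots,(k+1)\ell\}\subset\{1,\dots,N\}$ with $k$ an integer, $\ell=2^i$ and $0\le i\le m$. When a block $I$ is under discussion, $\ell$ and $i$ refer to it.

**Construction 3.3** Let $e_1,\dots,e_N\in\mathbb R^d$ be orthonormal. For $x\in\mathbb R^d$ and $t\in\mathbb R$, write $x_j=\langle e_j,x\rangle$ and $u_j=t/N-x_j$.

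**Step 1** Set

$$z_0=\frac tN+2\Big(\sqrt{1+\|x\|^2}-R_0\Big),\qquad z_j=\theta(t-j)+u_j\quad(1\le j\le N).$$

**Step 2** For each block $I$, set $\sigma_I=(t-\min I)/\ell$ and

$$\theta_I=-7+(4i+10)\alpha_1(\sigma_I)+\alpha_2(\sigma_I),\qquad w_I=\theta_I+\operatorname{smax}\Big(u_j-\frac{j-\min I}{\ell}\Big)_{j\in I}.$$

**Step 3** With $c_0=10^{-5}$, set

$$\Phi(x,t)=G(z)+c_0\sum_I\frac{\rho(w_I)}{|I|}+c_0\exp(z_0/R_0).\tag{3.4}$$

**Step 4** Let $\tau(x)$ solve $\Phi(x,\tau(x))=1/40$, and define

$$Fx=\nabla_x\Phi(x,\tau(x)).$$

Each term of (3.4) is convex in $x$ and nondecreasing in $t$. We shall repeatedly use

$$\big|w_I-\theta_I-\max_{j\in I}u_j\big|\le1,\qquad\theta_I\le4i+4,\qquad\theta_I\ge4i+3\ \text{ if }\sigma_I\ge-3.\tag{3.5}$$

Call $(x,t)$ a *level point* if $\Phi(x,t)=1/40$. At such a point, write $V=\partial_t\Phi$ and call a block *active* if $w_I>0$.

**Lemma 3.4** *At every level point, $z_j<2$ for $j\ge0$ and $u_j<5$ for $j\ge1$. At most $13$ blocks of each length are active, and*

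$$\frac1{50}\le G\le\frac1{40},\qquad\|y\|\ge\frac15,\qquad V\ge\frac1{5N}.$$

*The functions $\tau$ and $F$ are well defined and of class $C^{q-2}$. These statements remain true if some of the $e_j$ are replaced by $0$.*

*Proof* Since $G\le1/40$, Lemma 3.1 gives $z_j<2$. Hence $u_j<2-\theta(t-j)\le5$.

If $\sigma_I\le-4$, then $w_I<-7+5+1<0$. If $\sigma_I\ge9$, then $t-j>8\ell$ for $j\in I$. In that case (3.3) gives $u_j<-4i-7$, and (3.5) gives $w_I<0$. Thus active blocks have $-4<\sigma_I<9$, which leaves at most $13$ of each length.

The last two terms of (3.4) therefore total at most

$$c_0\Big(13\sum_{i\ge0}(4i+10)2^{-i}+2\Big)=366c_0<\frac1{200}.$$

So $G\ge1/50$. By (3.1), $\|y\|\ge1/5$, the function $\Phi$ is $C^{q-1}$ near the point, and $V\ge\sum_jy_j/N\ge1/(5N)$.

Finally, $\Phi(x,\cdot)$ is continuous and nondecreasing, with limits $0$ and $\infty$. Since $V>0$ at level points, the root $\tau(x)$ is unique, and the implicit function theorem applies. Orthonormality was not used. □

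**Lemma 3.5** *The following statements hold.*

(i) *$F$ is pseudomonotone on $\mathbb R^d$. It is $cR_0^{-2}$-strongly pseudomonotone on $\{\|x\|\le2R_0\}$, where $c>0$ is an absolute constant.*

(ii) *$F$ has a zero $x^*$ with $\|x^*\|\le R_0$ and $x_j^*\ge8m+2$ for $1\le j\le N$.*

(iii) *If $\tau(x)\le3N$, then $\|Fx\|\ge1/40$.*

*Proof* (i) Suppose that $\langle Fx,x'-x\rangle\ge0$. By convexity, $\Phi(x',\tau(x))\ge1/40$, so $t':=\tau(x')\le\tau(x)$. Hence

$$\Phi(x,t')\le\Phi(x',t'),\tag{3.6}$$

and convexity gives $\langle Fx',x'-x\rangle\ge0$.

Now let $\|x\|,\|x'\|\le2R_0$. At $(x',-4R_0N)$ all $z_j$ and $w_I$ are negative, so $\Phi\le c_0$ there and $t'>-4R_0N$. Thus $z_0(\cdot,t')\ge-6R_0$.

At a point $\xi$ of the ball and for a unit vector $v$, put $\omega=\sqrt{1+\|\xi\|^2}\le3R_0$ and $a=\langle\xi,v\rangle^2/\omega^2\le1$. The second derivative of $\exp(z_0/R_0)$ in the direction $v$ is

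$$\exp(z_0/R_0)\Big(\frac{2(1-a)}{\omega R_0}+\frac{4a}{R_0^2}\Big)\ge\frac{2\exp(-6)}{3R_0^2}.$$

So $\Phi(\cdot,t')$ is strongly convex on the ball, with modulus an absolute multiple of $R_0^{-2}$. The second assertion now follows from (3.6).

(ii) Let $\bar x=T\sum_je_j$, so that $\|\bar x\|=R_0/4$. For $t\le3N$, (3.3) gives $\theta(t-j)<8m+4$. Therefore all $z_j$ and $w_I$ are negative at $(\bar x,3N)$, and $\tau(\bar x)>3N$.

The inequality $z_0<2$ gives

$$\tau(x)/N<2+2R_0-2\|x\|.\tag{3.7}$$

Hence $\tau$ attains its maximum at some $x^*$, with $\tau(x^*)>3N$ and $\|x^*\|\le R_0$. Since $F=-V\nabla\tau$, we have $Fx^*=0$. Moreover, $z_j<2$ implies $x_j^*>\theta(2N)+1\ge8m+2$.

(iii) The $x$-gradient of the first two terms of (3.4) has the form

$$g=g'+\gamma_0\nabla z_0,\qquad g'=-\sum_{j=1}^N\gamma_je_j,\qquad\gamma_j\ge y_j\quad(0\le j\le N).$$

If $j\ge1$ and $\gamma_j>0$, then either $z_j>0$, or $j$ contributes to the smooth maximum of an active block. In the first case $x_j<8m+7$. In the second, $u_j>-4m-5$ and $x_j<4m+8$. In both cases $x_j<T$, so $\langle g',x-\bar x\rangle\ge0$.

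If $\gamma_0>0$, then $z_0>0$, and so $\|x\|\ge3\|\bar x\|$. Here $\nabla z_0$ is a positive multiple of $x$ with norm in $[1,2]$. Consequently $\langle\nabla z_0,x-\bar x\rangle\ge\|x-\bar x\|/2$.

It follows in all cases that $\gamma_0\le2\|g\|$ and $\|g'\|\le\|g\|+2\gamma_0\le5\|g\|$. Thus

$$\tfrac15\le\|y\|\le\gamma_0+\|g'\|\le7\|g\|.$$

The last term of (3.4) has gradient of norm at most $4c_0$, and $1/35-4c_0>1/40$. □

The next lemma is the purpose of the hierarchy. Whenever a term can change on a short time scale, some block forces $V$ to be large.

**Lemma 3.6** *The following statements hold at every level point.*

(i) *If $I$ is active and $|\sigma_I|\le4$, then $V\gtrsim\ell^{-2}$.*

(ii) *If $j\ge1$, $z_j>0$ and $0\le t-j\le M$, then $V\gtrsim(1+t-j)^{-2}$.*

*Proof* If a block $J$ satisfies $|\sigma_J|\le3$ and $w_J\ge1$, then its term alone gives

$$V\ge c_0|J|^{-2}\min_{[-3,3]}\alpha_2'.\tag{3.8}$$

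(i) For $\ell=M$, use $V\ge1/(5N)$. Otherwise let $J\supset I$ be the block of length $2\ell$. Then $\sigma_J\in[-2,5/2]$. Since $I$ is active, (3.5) gives $\max_Iu_j\ge-4i-5$. Therefore

$$w_J\ge4(i+1)+3-(4i+5)-1=1,$$

and (3.8) applies.

(ii) Let $\ell=2^i$ be the least power of two with $\ell\ge\max\{1,t-j\}$, and let $J\ni j$ be the block of this length. Then $0\le\sigma_J\le2$ and $\ell\le2(1+t-j)$. By (3.3), $u_j>-\theta(t-j)\ge-4i-1$. Hence $w_J\ge1$, and (3.8) applies again. □

**Lemma 3.7** *On all of $\mathbb R^d$ we have $\|F\|\lesssim1$ and $\|D^kF\|\lesssim M^{k-1}$ for $1\le k\le p$.*

*Proof* Fix a level point $(x,t)$. We claim that, for $1\le a+b\le p+1$,

$$\|D_x^a\partial_t^b\Phi\|\lesssim\begin{cases}M^{a+b-2}V^b,&a\ge1,\ a+b\ge2,\\ M^{a+b-1}V^b,&\text{otherwise}.\end{cases}\tag{3.9}$$

We treat the three terms of (3.4) in turn.

*The term $G$.* Only indices with $z_j>0$ contribute to these derivatives, and the sums below run over such indices. Put

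$$\hat y_j=y_j+N^{-2},\qquad r_j=\begin{cases}N^{-1}+(1+t-j)^{-1},&1\le j\le t,\\ N^{-1},&\text{otherwise}.\end{cases}$$

Then $\|\hat y\|\lesssim1$ and $|\partial_t^kz_j|\lesssim r_j^k$ for $k\ge1$. We show that

$$r_j\lesssim MV,\qquad\sum_j\hat y_jr_j\lesssim V.\tag{3.10}$$

If $j\ge1$ and $0\le t-j\le M$, the first bound follows from Lemma 3.6 (ii). Otherwise $r_j\le2/M=2M/N\le10MV$.

For the second bound, note that $r_j\le\partial_tz_j$ unless $j\ge1$ and $0\le t-j<1$, and that $\sum y_j\partial_tz_j\le V$ by (3.1). There is at most one exceptional index. If it occurs in the sum, then $V\gtrsim1$ by Lemma 3.6 (ii). Finally, $N^{-2}\sum r_j\lesssim1/N\lesssim V$.

Freeze $\mu$ at its value at $(x,t)$. Near this point,

$$G=\frac{A^2}{2B},\qquad A=\mu(\Sigma_1-1),\quad B=\mu^2\Sigma_2,$$

and at the point itself $A=B=2G\in[1/25,1/20]$. For $k\le p+1$, separating $z_j\ge1/2$ from $z_j<1/2$ gives

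$$\mu z_j^{q-k}\le2^k(y_j+\mu2^{-q})\le2^k\hat y_j.$$

Hence the derivatives of $z\mapsto\mu z_+^q$ and of its square are $\lesssim\hat y_j$ at $z_j$.

Each $z_j$ is the sum of a function of $x$ and a function of $t$. The $x$-derivatives of $z_0$ are bounded independently of $d$, while $z_j$ is affine in $x$ with gradient $-e_j$ for $j\ge1$. Thus a pure $x$-derivative of $A$ or $B$ in unit directions $v_1,\dots,v_a$ is

$$\lesssim1+\sum_{j\ge1}\hat y_j|\langle e_j,v_1\rangle|\lesssim1.$$

By (3.10), a derivative containing $b\ge1$ differentiations in $t$ is

$$\lesssim\sum_j\hat y_jr_j^b\lesssim M^{b-1}V^b.$$

The chain rule for $A^2/(2B)$ gives the same two bounds for $G$, and they imply (3.9) for this term.

*The block terms.* Only active blocks contribute, and there are at most $13(m+1)$ of them. For an active block, put $r_I=1/\ell$ if $|\sigma_I|\le4$, and $r_I=1/N$ otherwise. Lemmas 3.4 and 3.6 (i) give

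$$r_I/\ell\lesssim V,\qquad r_I\lesssim MV.$$

The function $w_I$ equals $\theta_I+t/N$ plus a function of $x$. Its $k$-th derivatives are $\lesssim r_I^k$ in $t$ and, by Lemma 3.2, $\lesssim\ell^{k-1}$ in $x$. Therefore

$$\big\|D_x^a\partial_t^b\big(\rho(w_I)/\ell\big)\big\|\lesssim\ell^{(a-1)_+-1}r_I^b.$$

For $b=0$ the right side is at most $M^{(a-2)_+}$. For $b\ge1$ it is $\lesssim M^{(a-1)_++b-1}V^b$. Both bounds imply (3.9).

*The exponential term.* Since $z_0<2$, its derivatives are $\lesssim N^{-b}\lesssim V^b$. This proves the claim.

Now freeze $V$ and introduce $X=M(x'-x)$ and $Y=MV(t'-t)$. By (3.9), the function $\Psi=M(\Phi-1/40)$ has derivatives $\lesssim1$ of orders $1,\dots,p+1$ in these variables, and $\partial_Y\Psi=1$. Lemma 2.4 shows that the derivatives of $Y(X)$ of orders $1,\dots,p$ are $\lesssim1$.

By the first case of (3.9), the derivatives of $M\nabla_x\Phi$ in $(X,Y)$ of orders $1,\dots,p$ are also $\lesssim1$. Composition gives $\|D_X^k(MF)\|\lesssim1$, that is, $\|D^kF\|\lesssim M^{k-1}$. The bound on $\|F\|$ is (3.9) with $(a,b)=(1,0)$. □

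It remains to show that $F$ reveals the vectors $e_j$ slowly. For $S\subset\{1,\dots,N\}$, let $\Phi^S$ and $F^S$ be obtained by replacing $e_j$ by $0$ for $j\notin S$. If $S$ is a proper subset and $j_0$ is the least index outside it, put

$$S^+=S\cup\big\{\min(I\setminus S):\ I\text{ a block},\ I\not\subset S,\ \min I\le j_0+3+4|I|\big\}.$$

Such a block has $j_0-\ell+1\le\min I\le j_0+3+4\ell$, so there are at most eight of each length. Hence

$$|S^+|\le|S|+8(m+1).\tag{3.11}$$

Call $x$ *$S$-blind* if $\|x\|>2R_0+2$, or if $|x_j|<1/(8M)$ for all $j\notin S$. The $S$-blind points form an open set.

**Lemma 3.8** *If $x$ is $S$-blind, then $\tau(x)\le2N$ and $Fx=F^{S^+}x$.*

*Proof* Put $t=\tau(x)$. For the equality it suffices to show that $\Phi$ and $\Phi^{S^+}$ coincide near $(x,t)$.

If $\|x\|>2R_0+2$, then (3.7) gives $t/N<-\|x\|$. In both constructions $u_j<0$, $\theta(t-j)=-3$ and $\theta_I=-7$. So only $z_0$ contributes near $(x,t)$.

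Suppose instead that $|x_j|<1/(8M)$ for $j\notin S$. If $t>j_0+3$, then $z_{j_0}\ge-3+4\log_23-1/8>2$, contradicting Lemma 3.4. Hence $t\le j_0+3\le2N$, and $u_j<3$ for $j\notin S$ in both constructions.

The blocks of length one show that every $j\notin S^+$ exceeds $j_0+7$. For these indices $z_j=-3+u_j<0$ in both constructions, so the terms $G$ agree.

Consider a block $I\not\subset S$. If $\min I>j_0+3+4\ell$, then $\sigma_I<-4$, and $w_I<-1$ in both constructions. Otherwise $j_1=\min(I\setminus S)$ belongs to $S^+$. Every $j\in I\setminus S^+$ exceeds $j_1$, so its argument in the smooth maximum lies below that of $j_1$ by more than

$$\frac1\ell-\frac1{4M}>\frac1{2\ell}.$$

By Lemma 3.2 it contributes in neither construction. These inequalities are strict, so they persist near $(x,t)$. □

## 4 Convergence Rate

We now prove the main result. Recall the exponent $\beta$ from (1.2).

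**Theorem 4.1** *For every $s>0$ there is a constant $\Gamma$ with the following property. Let $L,R>0$, $n\ge3$, $P\ge1$ and*

$$d\ge\Gamma n^2(\log n)^4\log(nP).$$

*For every $(n,P)$-method on $\mathbb R^d$ there exists $\tilde F\in\mathcal P_s(L,R)$ such that, with probability at least $1/2$,*

$$\|\tilde F\hat x\|\ge\frac{LR^s}{\Gamma n^\beta(\log n)^\Gamma}.\tag{4.1}$$

*In addition, $\|D^k\tilde F\|\le LR^{s-k}$ on $\mathbb R^d$ for all integers $0\le k<s$.*

*Proof* Take the least admissible $m$ with $M^2\ge16(m+1)n$. Then $M=O(\sqrt{n\log n})$.

By Lemma 3.7 there is $\Lambda\lesssim1$, independent of the frame $(e_j)$, such that $\|D^kF\|\le\Lambda M^{(k-1)_+}$ for $0\le k\le p$. Combining the bounds for $k=p-1$ and $k=p$, and using $\min\{1,a\}\le a^\nu$, we get

$$\|D^{p-1}F(x)-D^{p-1}F(x')\|\le2\Lambda M^{(s-1)_+}\|x-x'\|^\nu.$$

Define

$$\tilde Fx=\lambda F\Big(\frac{R_0}Rx\Big),\qquad\lambda=\frac{LR^s}{2\Lambda M^{(s-1)_+}R_0^s}.\tag{4.2}$$

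By Lemma 3.5, $\tilde F\in\mathcal P_s(L,R)$. The bounds on its lower derivatives follow from (4.2). Since $s+(s-1)_+=2\beta$, we also have $\lambda\gtrsim LR^sn^{-\beta}$. The scaling does not depend on the frame, so we may regard the method as acting on $F$.

Choose the orthonormal frame uniformly at random. Set $S_0=\emptyset$ and $S_k=S_{k-1}^+$. These sets are deterministic, and $|S_n|\le N/2$ by (3.11).

Consider an auxiliary run in which the queries of round $k$ are answered by $F^{S_k}$. Treat the output as a query of round $n+1$. The queries of round $k$ depend only on the seed and on $(e_j)_{j\in S_{k-1}}$. Conditionally on these data, each other $e_j$ is uniform on the unit sphere of a subspace of dimension at least $d-N$.

By Lemma 2.5, the probability that some query of some round $k$ fails to be $S_{k-1}$-blind is at most

$$2N(nP+1)\exp\Big(-\frac{d-N}{128M^2(2R_0+2)^2}\Big).$$

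This is at most $1/2$ for large $\Gamma$, because $M^2R_0^2=O(n^2(\log n)^4)$.

If no failure occurs, Lemma 3.8 shows that $F=F^{S_k}$ near each query of round $k\le n$. By induction the auxiliary run is then the true run, and the true output is $S_n$-blind. Averaging over frames gives a fixed frame for which this has probability at least $1/2$ over the seed.

At an $S_n$-blind point, Lemmas 3.8 and 3.5 (iii) give $\|Fx\|\ge1/40$. After scaling, $\|\tilde F\hat x\|\ge\lambda/40$, which is (4.1). □

For comparison we include a short proof of the upper bound, which is essentially that of [5, 12]. It uses a projection and contraction step.

**Proposition 4.2** *For every $s>0$ and $k\ge1$, a deterministic $(2k,1)$-method finds, for each $F\in\mathcal P_s(L,R)$, a point with residual at most $4L(2R/\sqrt k)^s$.*

*Proof* Put $\delta=2R/\sqrt k$ and $x^1=0$. Let $\mathcal T_i$ be the Taylor polynomial of degree $p-1$ at $x^i$. Then $\|F-\mathcal T_i\|\le L\delta^s$ on the closed ball $B(x^i,\delta)$.

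A continuous VI on a nonempty compact convex set has a solution [10]. Let $y^i$ solve the VI for $\mathcal T_i$ on this ball. If $\|Fy^i\|\le4L\delta^s$, stop. Otherwise $\mathcal T_iy^i\ne0$, so $\|x^i-y^i\|=\delta$ and $\mathcal T_iy^i$ is a positive multiple of $x^i-y^i$. Hence

$$\langle Fy^i,x^i-y^i\rangle\ge\delta\big(\|Fy^i\|-2L\delta^s\big)>\tfrac\delta2\|Fy^i\|.$$

Let $x^{i+1}$ be the projection of $x^i$ onto $\{x:\langle Fy^i,x-y^i\rangle\le0\}$. By pseudomonotonicity this half-space contains every zero of $F$. The squared distance to such a zero falls by more than $\delta^2/4=R^2/k$, which cannot happen $k$ times. □

**Remark 4.3** For $s\le1$, Theorem 4.1 and Proposition 4.2 match up to logarithms. For integer $s=p$, the bound (4.1) exceeds the optimal monotone rate of [8, 18] by the factor $n^{p/2}$, again up to logarithms. For $1<s<3/2$, the hard mapping is $LR^{s-1}$-Lipschitz and has a Hölder continuous Jacobian. Even so, no method attains on this class the rate $O(1/n)$ that anchoring gives for monotone Lipschitz mappings.

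The same construction applies under strong pseudomonotonicity, the hypothesis used for linear convergence in [15, Theorem 4.1].

**Theorem 4.4** *Let $C=\{x:\|x\|\le2R\}$. Under the assumptions of Theorem 4.1, and after enlarging $\Gamma$, the mapping $\tilde F$ can be chosen $\kappa$-strongly pseudomonotone on $C$ with*

$$\frac{LR^{s-1}}\kappa\le\Gamma n^{\beta+1/2}(\log n)^\Gamma,$$

*in such a way that $\mathrm{Sol}(C,\tilde F)=\{\tilde x^*\}$, $\|\tilde x^*\|\le R$, and $\|\hat x-\tilde x^*\|\ge R/6$ with probability at least $1/2$.*

*Proof* Use the mapping (4.2) and the frame selected above. By Lemma 3.5 (i), we may take $\kappa=c\lambda/(RR_0)$. Then

$$LR^{s-1}/\kappa\lesssim M^{2\beta+1}\lesssim n^{\beta+1/2}.$$

The zero $\tilde x^*=Rx^*/R_0$ solves the VI, and strong pseudomonotonicity makes the solution unique.

Before scaling, the output $x$ is $S_n$-blind with probability at least $1/2$. If $\|x\|>2R_0+2$, then $\|x-x^*\|\ge R_0$. Otherwise at least $N/2$ of its coordinates satisfy $|x_j|<1$. By Lemma 3.5 (ii), for large $m$,

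$$\|x-x^*\|\ge(8m+1)M/\sqrt2\ge R_0/6.$$

Scaling completes the proof. □

**Remark 4.5** Let $s=p\ge2$ be an integer and $K=LR^{p-1}/\kappa$. Up to logarithms, Theorem 4.4 shows that in high dimension $K^{1/p}$ evaluations are needed to reduce the distance to the solution from $R$ to $R/6$. For a $\kappa$-strongly monotone mapping, that distance is at most the residual divided by $\kappa$, so the methods of [8, 18] need only about $K^{2/(3p-1)}$ evaluations.

## 5 Conclusions

In high dimension, the optimal rates for monotone variational inequalities do not extend to pseudomonotone ones at any integer order of smoothness. Inertia, anchoring, line search, higher derivatives, randomization and polynomially many parallel queries cannot remove the loss. For orders at least two, a separation also holds between strongly monotone and strongly pseudomonotone problems. A single family of mappings gives all these bounds.

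The optimal exponent of the residual is $s/2$ for $s\le1$. For $s>1$ we have shown only that it lies between $s/2$ and $s-1/2$, and its exact value remains open.
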